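\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dom}{\mathcal{P}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Alg}{\textsc{MP-Sketch}}
\newcommand{\Lift}{\textsc{Lift}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Sketching Measure Propagation over Many Labels:\\ Among Smooth Symmetric $f$-Divergences, Only Hellinger Works}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label propagation with the squared loss is linear, so it can be run on short sketches of the label vectors. Talukdar and Cohen, who introduced this technique, asked whether it extends to methods such as measure propagation, which puts a distribution over $m$ labels on each node and charges a divergence on each edge. We answer this for all symmetric $f$-divergences with $f\in C^3$ and $f''>0$. The goal is to report every score within $\epsilon$ of the exact solution for some edge weights within a factor $1\pm\epsilon$ of the given ones. For the squared Hellinger distance we reach this goal on every connected graph, using $O(\epsilon^{-4}\log^7N)$ counters per seed and as many single-label linear solves. Here $N$ bounds the number of nodes, $m$, $1/\epsilon$ and the ratio of edge weights. Up to scaling, no other divergence in the class can be sketched. If seeds may carry arbitrary distributions, then at some constant $\epsilon$ every sketch of the seeds, linear or not, needs $m^{\Omega(1)}$ bits per seed. For the symmetrized Kullback--Leibler divergence it needs $\Omega(m)$ bits.
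\end{abstract}

\section{Introduction}

Graph-based semi-supervised learning (SSL) spreads labels from a few seed nodes to the rest of a graph \cite{zhu,mad}. With $m$ labels, it normally keeps $m$ scores on each node and does the work of $m$ single-label problems. Talukdar and Cohen \cite{tc} removed this factor for methods based on the squared loss. These methods are linear in the seed labels, so one can propagate count-min sketches \cite{cm} of size $O(\log m)$ in place of the label vectors. Their paper ends by asking how sketches could be used with other losses, and names the measure propagation method of Subramanya and Bilmes \cite{sb}.

Measure propagation assigns a probability distribution to each node, and minimizes a weighted sum of divergences between neighbors. Since the scores at a node sum to one, the labels compete. A label that has tiny probability at every seed can dominate at a node where the seeds disagree about everything else. A sketch must therefore preserve small probabilities, without knowing which of them will matter.

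In this paper we determine which smooth symmetric $f$-divergences allow this. Up to scaling there is exactly one, the squared Hellinger distance (Table~\ref{tbl}). Our notion of accuracy is the mixed forward and backward error of numerical analysis: all scores must be within $\epsilon$ of the exact solution for a graph whose weights have changed by factors $1\pm\epsilon$. The algorithm uses this allowance, and the lower bounds hold in spite of it.

For the Hellinger loss we give an algorithm, \Alg, that reduces a problem with $m$ labels to a polylogarithmic number of single-label linear systems, when the weights are polynomially bounded. It assumes no sparsity, label skew or community structure, and no bound on the convergence time of propagation. For each of the other losses we construct graphs that amplify a shared label faster than any short sketch can follow. These lower bounds use seeds with diffuse distributions, which measure propagation permits. All the divergences in the class agree to second order, up to scale, on nearby distributions. So the classification depends on the whole loss, and an arbitrarily small departure from the Hellinger loss destroys sketchability.

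\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Loss & $f(t)$ & Bits per seed\\
\hline
Squared Hellinger & $(\sqrt t-1)^2$ & $O(\log^8N)$\\
Jensen--Shannon & $t\ln\frac{2t}{1+t}+\ln\frac{2}{1+t}$ & $m^{\Omega(1)}$\\
Triangular discrimination & $(t-1)^2/(t+1)$ & $m^{\Omega(1)}$\\
Symmetrized Kullback--Leibler (KL) & $(t-1)\ln t$ & $\Omega(m)$\\
Symmetrized $\chi^2$ & $(t-1)^2(t+1)/t$ & $\Omega(m)$\\
\hline
\end{tabular}
\caption{\label{tbl}Worst-case sketch sizes for a small constant $\epsilon$, in the model of Section~\ref{sec:model}.}
\end{table}

\section{Related Work}

The closest work is \cite{tc}. Ravi and Diao \cite{rd} later reduced the space for squared-loss propagation by a streaming sparse approximation. We know of no earlier upper or lower bounds for sketching the solution of measure propagation.

Sketching the \emph{value} of a divergence between two distributions has been studied. Guha, Indyk and McGregor \cite{gim} prove impossibility results when the distributions arrive as streams of updates. When each coordinate is seen whole, Abdullah et al.\ \cite{akmvv} sketch the Hellinger, Jensen--Shannon and triangular divergences. Our results separate these three: all have sketchable values, but only the first has a sketchable propagation problem.

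Our algorithm combines several familiar tools. These are multiplicative weights with random projections, as used for semidefinite programs \cite{fs,ak}, norm estimation through linear solves \cite{ss}, monotone Newton iteration \cite{or}, and stages that trade slack for progress, as in cost scaling \cite{gt}. The new difficulties are that the gradients are unbounded and that accuracy is needed at every node, however light its edges. Our main lower bound reduces from multiparty set disjointness, as do the bounds for frequency moments \cite{ams}. It iterates a small failure of subadditivity along a tree. That idea appears in the study of nonlinear harmonic measures on directed trees by Kaufman, Llorente and Wu \cite{klw}. In our setting the labels are coupled and influence travels both ways along each edge.

\section{Preliminaries}

\subsection{Sketches and Set Disjointness}\label{sec:tools}

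We use the following published results.

\paragraph{Count sketches \cite{ams,ccf}.} For $\alpha,\delta\in(0,1)$ there is a random matrix $\Pi$ with $O(\alpha^{-2}\log\frac1\delta)$ rows, $m$ columns and entries in $\{0,\pm1\}$, with this property. For any fixed $x\in\R^m$ and $\ell$, with probability $1-\delta$ the counters $\Pi x$ determine $\|x\|_2^2$ within a factor $1\pm\alpha$ and $x_\ell$ within $\pm\alpha\|x\|_2$.

\paragraph{Hedge \cite{fs}.} Given $k$ options and any $T$ loss vectors with entries in $[-R,R]$, Hedge chooses distributions over the options online. Its average expected loss exceeds that of any fixed distribution by $O(R\sqrt{\log k/T})$.

\paragraph{Disjointness.} Suppose $k$ players hold subsets of $[u]$. The sets are promised either to be pairwise disjoint, or to share one element and be otherwise disjoint. A randomized blackboard protocol that decides which case holds, with error at most $1/3$, writes $\Omega(u/k)$ bits \cite{gro,jay}. For $k=2$ this holds even if both sets have size $u/4$ \cite{raz}.

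\subsection{Measure Propagation}

\subsubsection*{Notation}
Let $G=(V,E,W)$ be a connected undirected graph with $n$ nodes and positive edge weights. A nonempty set of nodes are seeds, and $U$ is the set of the other nodes. Each seed $b$ has a distribution $Q_b$ on the labels $[m]$. Powers, roots and products of vectors are taken entrywise.

\subsubsection*{Losses}
A \emph{loss} is a function $f\in C^3(0,\infty)$ with $f''>0$, $f(1)=0$ and $f(t)=tf(1/t)$. It follows that $f'(1)=0$ and $f\ge0$. Write $f(0)=\lim_{t\downarrow0}f(t)$, and call $f$ \emph{bounded} if this is finite. The divergence is
\[
D(p,q)=\sum_\ell F(p_\ell,q_\ell),\qquad F(a,b)=af(b/a),
\]
where $F(0,b)=bf(0)$ and $F(0,0)=0$. The condition $f(t)=tf(1/t)$ says that $D$ is symmetric. An asymmetric divergence that is charged in both directions on each edge, as in \cite{sb}, acts through its symmetrization. Measure propagation finds distributions $Y_v$ that solve
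\begin{equation}\label{eq:mp}
\min_Y\ \sum_{uv\in E}W_{uv}D(Y_u,Y_v)\qquad\text{subject to } Y_b=Q_b\text{ at every seed }b.
\end{equation}
We consider only instances with a finite minimum. Soft seeds and node priors, measured by $D$, can be modeled by attaching extra seeds.

The function $F$ is homogeneous of degree one and strictly convex on the segment $a+b=1$. Hence
\begin{equation}\label{eq:sub}
F(z+z')\le F(z)+F(z')\qquad(z,z'\in\R_{\ge0}^2),
\end{equation}
and, when the right side is finite, equality holds only if $z$ and $z'$ lie on a common ray from the origin. In particular, merging labels never increases the cost.

\begin{lemma}\label{lem:unique}
Problem \eqref{eq:mp} has a unique solution. Labels that have equal probabilities at every seed get equal scores, and a label absent from all seeds gets score zero.
\end{lemma}

\begin{proof}
A solution exists by compactness and lower semicontinuity. Let $Y,Y'$ be solutions, so that $\bar Y=(Y+Y')/2$ is one too. Suppose a connected component $Z$ of $\{v:\bar Y_{v\ell}>0\}$ has no seed. Choose an edge $uv$ with $u\in Z$ and $v\notin Z$, and a label $\ell'$ with $\bar Y_{v\ell'}>0$. Move the mass of $\ell$ on $Z$ to $\ell'$. By \eqref{eq:sub} no edge costs more and $uv$ costs less, a contradiction. So every component has a seed.

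Optimality also forces equality in \eqref{eq:sub} for $z=(Y_{u\ell},Y_{v\ell})$ and $z'=(Y'_{u\ell},Y'_{v\ell})$ on every edge. Thus $Y_{v\ell}/\bar Y_{v\ell}$ is constant on each component, and it equals $1$ at the seed. Hence $Y=Y'$. The other claims follow from uniqueness and from the first paragraph.
\end{proof}

Define $\chi(t)=tf'(t)-f(t)$, so that $\partial_aF(a,b)=-\chi(b/a)$ for $a>0$. We have $\chi(1)=0$ and $\chi'(t)=tf''(t)>0$, and convexity gives $\chi(0^+)=-f(0)$. For a bounded loss, convex duality provides multipliers $\lambda\in\R^U$ for the constraints $\sum_\ell Y_{v\ell}=1$. Each column of the solution then minimizes
\begin{equation}\label{eq:lag}
L(a)=\sum_{uv\in E}W_{uv}F(a_u,a_v)-\sum_{v\in U}\lambda_va_v
\end{equation}
over all $a\ge0$ with the same seed values. Where $a_v>0$,
\begin{equation}\label{eq:der}
\partial_vL(a)=-\sum_uW_{uv}\,\chi(a_u/a_v)-\lambda_v .
\end{equation}
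Since $\chi$ increases, $L$ is submodular: $L(a\wedge a')+L(a\vee a')\le L(a)+L(a')$.

\subsection{Sketchable Losses}\label{sec:model}

Let $0<\epsilon<1$. A matrix $\hat Y$ is an \emph{$\epsilon$-answer} if there are weights $W'_{uv}\in[(1-\epsilon)W_{uv},(1+\epsilon)W_{uv}]$ whose solution $Y'$ satisfies $|\hat Y_{v\ell}-Y'_{v\ell}|\le\epsilon$ for all $v$ and $\ell$. The cost of such a $Y'$ in \eqref{eq:mp} is within a factor $\frac{1+\epsilon}{1-\epsilon}$ of the minimum.

In a \emph{sketching scheme}, each seed computes a message from its own distribution, the graph and shared random bits. A decoder sees the messages, the graph and the random bits, and must return an $\epsilon$-answer with probability at least $2/3$. This covers every method that compresses the seed vectors and then computes only with the compressed data, as \cite{tc} does.

Scale the smallest edge weight to $1$, and let $N\ge3$ be an upper bound on $n$, $m$, $1/\epsilon$ and all weights. A loss is \emph{sketchable} if, for every fixed $\epsilon$, messages of $N^{o(1)}$ bits suffice on all instances. We write $\poly$ for $N^{O(1)}$.

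\section{\Alg: Using Count Sketches for the Hellinger Loss}\label{sec:alg}

In this section $D(p,q)=\|\sqrt p-\sqrt q\|_2^2$. Let $A$ be the weight matrix of the subgraph on $U$. Let $B$ be the $|U|\times m$ matrix with rows $B_v=\sum_bW_{vb}\sqrt{Q_b}$, summed over seeds. For $\mu\in\R^U$ put $M(\mu)=\diag(\mu)-A$, and let $\Dom=\{\mu:M(\mu)\succ0\}$. For $\mu\in\Dom$ define
\[
X(\mu)=M(\mu)^{-1}B,\qquad \nu_v(\mu)=\|X(\mu)_v\|_2^2,
\]
\[
\Phi(\mu)=\tr B^\top M(\mu)^{-1}B,\qquad \Psi(\mu)=\Phi(\mu)+\sum_v\mu_v .
\]
The function $\Psi$ is positive and convex, with gradient $\one-\nu$. Call $\mu$ \emph{$\tau$-balanced} if $|\nu_v(\mu)-1|\le\tau$ for all $v$. We will see that a balanced $\mu$ is all we need.

The matrix $X(\mu)$ is never formed. Its rows have sketches $X(\mu)\Pi^\top=M(\mu)^{-1}(B\Pi^\top)$, which cost one linear solve per counter and use only the seed sketches $\Pi\sqrt{Q_b}$. To \emph{measure} $\nu(\mu)$ is to estimate all its entries in this way, with a new independent $\Pi$. The seeds compute all their sketches in advance. They first round the entries of $\sqrt{Q_b}$ up to multiples of $1/\poly$, so each counter has $O(\log N)$ bits.

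The gradient of $\Psi$ is unbounded near the boundary of $\Dom$. The following subroutine takes any $\mu\in\R^U$ and raises it to a point of $\Dom$ where $\nu$ is bounded.

\paragraph{\Lift$(\mu,\sigma)$.}
\begin{enumerate}
\item Write $M=M(\mu)$. Let $q$ be the least positive integer with $2^q\ge\max(\|M\one\|_\infty+1,\,28n/\sigma)$. Put $\beta=2^{-q}$ and $\pi(z)=(z/6)^q$. Starting from $z_0=12\cdot\one$, take $\Theta(\log^2N)$ steps
\[
z_{t+1}=J_t^{-1}\bigl(q\,\pi(z_t)z_t+\beta\one\bigr),\qquad J_t=M+(q+1)\diag\pi(z_t).
\]
If the last step computes $z_{t+1}$, set $z=z_{t+1}$ and $\mu^\circ=\mu+\pi(z_t)$.
\item Start from $\omega=\frac{\sigma}{4n}\one$. Below, $\tilde\nu$ is a measurement of the current $\nu(\mu^\circ+\omega)$ within a factor $1\pm0.1$. Repeat:
\begin{enumerate}
\item Make all nodes active. Until none is active, measure $\tilde\nu$, deactivate the nodes with $\tilde\nu_v\le50$, and double $\omega_v$ at the nodes still active.
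\item If $\|\omega\|_1\le\sigma/4$ or $\ip{\omega}{\tilde\nu}\ge3\|\omega\|_1$, return $\mu^+=\mu^\circ+\omega$ and $z$. Otherwise halve $\omega$.
\end{enumerate}
\end{enumerate}

\paragraph{\Alg.} Let $\mu^0$ be the vector of weighted degrees. It lies in $\Dom$, and $\Psi(\mu^0)\le\gamma_0$ for a known $\gamma_0=\poly$. Set $S=\Theta(\log N)$ and $\eta=\epsilon/(10(S+1))$. Stage $j=1,\dots,S$ has parameters
\[
\tau=j\eta,\qquad \gamma=2^{1-j}\gamma_0,\qquad R=\gamma/\eta .
\]
It runs $T=\Theta(\eta^{-2}\log N)$ rounds of Hedge on the options $\xi\in\{0\}\cup\{\pm Re_v:v\in U\}$. In round $t$:
\begin{enumerate}
\item Let $\mu_t=\mu^{j-1}+\mathbb E[\xi]$ under the current distribution, and let $(\mu_t^+,z)=\Lift(\mu_t,\gamma/8)$.
\item Measure $\zeta_t=\one-\nu(\mu_t^+)-z^2$ within $\pm\eta/16$ in each entry, obtaining $\tilde\zeta_t$.
\item Give option $\xi$ the loss $\ip{\tilde\zeta_t}{\xi}+\tau\|\xi\|_1$.
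\end{enumerate}
The stage returns $\mu^j=\frac1T\sum_t\mu_t^+$. After stage $S$, each node $v$ stores one more sketch of $X(\mu^S)_v$, with $\alpha=\epsilon/20$. The score $\hat Y_{v\ell}$ is the square of this sketch's estimate of coordinate $\ell$. Seeds answer from their own sketches.

\section{Analysis}

\begin{theorem}\label{thm:main}
A loss $f$ is sketchable if and only if $f(t)=c(\sqrt t-1)^2$ for some $c>0$.
\end{theorem}

This follows from Theorems~\ref{thm:hel}, \ref{thm:unb} and \ref{thm:bdd}, which treat the Hellinger loss, the unbounded losses and the remaining bounded losses.

\subsection{The Hellinger loss}

\begin{theorem}\label{thm:hel}
For the Hellinger loss, \Alg{} returns an $\epsilon$-answer with probability at least $1-1/N$. It uses $O(\epsilon^{-4}\log^7N)$ counters of $O(\log N)$ bits per seed. It solves $O(\epsilon^{-4}\log^7N)$ linear systems, each with one right-hand side and a matrix $M(\mu)\succ0$. The answer is stored in $O(\epsilon^{-2}\log N)$ numbers per node.
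\end{theorem}

We begin with some facts about $M=M(\mu)$. For $h>0$ and any $y\in\R^U$, expanding gives
\begin{equation}\label{eq:ground}
(hy)^\top M(hy)=\sum_{\{u,v\}\subseteq U}A_{uv}h_uh_v(y_u-y_v)^2+\sum_vh_v(Mh)_v\,y_v^2 .
\end{equation}
So $Mh\ge ch$ implies $M\succeq cI$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence $X(\mu)\ge0$ on $\Dom$. Also $X(\mu)-X(\mu')=M(\mu)^{-1}\diag(\mu'-\mu)X(\mu')$, so every $\nu_v$ is nonincreasing in every coordinate of $\mu$.

The function $\Psi$ tends to infinity as $\mu\to\infty$ in $\Dom$. It also does so at the boundary of $\Dom$. Indeed, by the Perron--Frobenius theorem, a boundary matrix has a null vector $y\ge0$ that is positive on some component of $U$. That component is adjacent to a seed, so $B^\top y\ne0$, and $\Phi(\mu)\ge\|B^\top y\|_2^2/y^\top M(\mu)y$.

Except in Lemma~\ref{lem:bal}(b) and the final proof, it makes no difference whether $B$ is built from the rounded or the exact seeds.

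\begin{lemma}\label{lem:bal}
Let $\mu$ be $\tau$-balanced, with $\tau\le1/2$.
\begin{enumerate}
\item[(a)] $M(\mu)\succeq I/(4N^3)$.
\item[(b)] With exact seeds, $Y'_v=X(\mu)_v^2/\nu_v$ solves \eqref{eq:mp} for the weights $W'_{uv}=W_{uv}\sqrt{\nu_u\nu_v}$, where $\nu_b=1$ at seeds.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $h=X(\mu)\one$. Then $1/\sqrt2\le h_v\le\sqrt{2m}$, and $(Mh)_v=(B\one)_v\ge\sum_bW_{vb}$. Extend $y$ by zero on the seeds. The right side of \eqref{eq:ground} is at least $\frac12\sum_{uv\in E}(y_u-y_v)^2$. Following a path to a seed shows that this is at least $\|y\|_\infty^2/(2n)\ge\|hy\|_2^2/(4n^2m)$.

(b) Given any distributions $Y_v$, let $Z_v=\sqrt{\nu_vY_v}$ for $v\in U$. Their cost under $W'$ is a constant minus $\tr Z^\top AZ+2\tr B^\top Z$. The sum $\sum_v\mu_v\|Z_v\|_2^2=\sum_v\mu_v\nu_v$ is also constant. So the cost is a constant plus $\tr Z^\top MZ-2\tr B^\top Z$. Over all matrices this is minimized by $Z=X(\mu)$, which corresponds to $Y=Y'$.
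\end{proof}

In the next two lemmas we assume that all measurements are accurate. The first says that \Lift{} supplies a bounded substitute for the gradient.

\begin{lemma}\label{lem:lift}
Let $\|\mu\|_\infty\le\poly$ and $1/\poly\le\sigma\le\poly$. Then \Lift{} stops after $O(\log^2N)$ measurements. Its output satisfies $\mu^+\in\Dom$, $\nu(\mu^+)\le60$ and $0<z\le12$. Moreover, with $\zeta=\one-\nu(\mu^+)-z^2$,
\begin{equation}\label{eq:minor}
\Psi(\mu')\ \ge\ \Psi(\mu^+)+\|\mu^+-\mu\|_1+\ip{\zeta}{\mu'-\mu}-\sigma\qquad\text{for all }\mu'\in\Dom .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} Here $q=O(\log N)$. The iteration is Newton's method for $\mathcal F(z)=Mz+\pi(z)z-\beta\one$, and $\mathcal F(z_0)\ge0$ by the choice of $q$. Suppose $z_t>0$ and $\mathcal F(z_t)\ge0$. Then $J_tz_t>0$, so $J_t\succ0$ and $J_t^{-1}\ge0$. Therefore
\[
0\le z_{t+1}=z_t-J_t^{-1}\mathcal F(z_t)\le z_t .
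\]
From $J_tz_{t+1}\ge\beta\one$ we get $(z_{t+1})_v\ge\beta/(J_t)_{vv}\ge1/\poly$. Each coordinate of $\mathcal F$ is convex, so $\mathcal F(z_{t+1})\ge0$. Thus $z_t$ decreases to a limit $z_*\ge1/\poly$ with $\mathcal F(z_*)=0$.

Let $r=z_t/z_*$ and $\kappa_t=\max_vr_v$. Put $\kappa=\max(1,\max_v\varrho(r_v))$, where $\varrho(x)=qx/(q+1-x^{-q})$. Then
\[
J_t(\kappa z_*)=\kappa\beta\one+\kappa\bigl((q+1)r^q-1\bigr)\pi(z_*)z_*\ \ge\ \beta\one+q\,r^{q+1}\pi(z_*)z_*=J_tz_{t+1},
\]
so $\kappa_{t+1}\le\kappa$. Let $r_0=1+\frac1{2q}$. We have $\varrho(x)\le x$ for $x\ge1$. For $x\ge r_0$ we have $x^q\ge3/2$, and so $\varrho(x)\le xq/(q+\frac13)$. Hence $\kappa_{t+1}\le\max(r_0,\kappa_tq/(q+\frac13))$, and $\kappa_t\le r_0$ after $O(q\log N)$ steps.

At the last step, write $\pi=\pi(z_t)$ and $z=z_{t+1}$. Since $z_t\le r_0z_*\le r_0z$,
\[
z^\top Mz=\beta\sum_vz_v+\sum_v\pi_vz_v\bigl(q(z_t)_v-(q+1)z_v\bigr)\le12\beta n-\tfrac12\sum_v\pi_vz_v^2 .
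\]
If $(z_t)_v\ge3$ then $z_v\ge2$, and otherwise $\pi_v\le\beta$. As $14\beta n\le\sigma/2$, this gives
\begin{equation}\label{eq:neg}
z^\top Mz\le\sigma/2-2\|\pi\|_1 .
\end{equation}
Also $M(\mu^\circ)z_t\ge\beta\one\ge\frac\beta{12}z_t$, so $M(\mu^\circ)\succeq\frac\beta{12}I$ and $\Phi(\mu^\circ)\le\poly$.

\emph{Step 2.} Throughout, $\omega_v\nu_v\le\Phi(\mu^\circ+\omega)\le\poly$. A coordinate is doubled only when $\nu_v>40$, so $\|\omega\|_1\le\poly$. Since $\nu$ cannot increase during (a), we have $\nu\le60$ whenever (a) ends.

Let $M'=M(\mu^\circ+\omega)$, and let $\Delta$ be diagonal with $0\preceq\Delta\preceq\diag\omega\preceq M'$. Apply the inequalities $\frac1{1+x}\le1-\frac x2$ and $\frac1{1-x/2}\le1+x$, valid on $[0,1]$, to $M'^{-1/2}\Delta M'^{-1/2}$. They show that adding $\Delta$ to $M'$ lowers $\Phi$ by at least $\frac12\sum_v\Delta_{vv}\nu_v$, and that halving $\omega$ raises $\Phi$ by at most $\ip\omega\nu$. So a doubling lowers $\Phi$ by at least $20$ times the increase in $\|\omega\|_1$. A halving in (b) raises $\Phi$ by at most $4\|\omega\|_1$.

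Let $a_i$ and $\Phi_i$ be the values of $\|\omega\|_1$ and $\Phi$ after the $i$-th execution of (a). We have shown that
\[
\Phi_{i+1}-\Phi_i\le4a_i-20(a_{i+1}-a_i/2)=-6a_i-20(a_{i+1}-a_i).
\]
For $i<i'$, convexity and $\nu\le60$ give $\Phi_{i'}\ge\Phi_i-60a_{i'}$. Summing the display and comparing, we get
\[
a_i+a_{i+1}+\dots+a_{i'}\le8(a_i+a_{i'}).
\]
Let $s_k$ be the sum of the $2k+1$ terms centered at the middle of any initial part of the sequence. Then $s_k\le8(s_k-s_{k-1})$, so $s_k\ge\frac87s_{k-1}$. But $s_0>\sigma/4$ and $s_k\le16\max_ia_i\le\poly$. So there are $O(\log N)$ halvings, and $\omega\ge1/\poly$ throughout. An active coordinate doubles after every measurement, so each execution of (a) makes $O(\log N)$ measurements. Either stopping condition implies
\begin{equation}\label{eq:stop}
\ip{\omega}{\nu(\mu^+)-\one}\ge\|\omega\|_1-\sigma/2 .
\end{equation}

\emph{Proof of \eqref{eq:minor}.} Write $\nu=\nu(\mu^+)$, and recall that $\mu^+-\mu=\pi+\omega$. By convexity and \eqref{eq:stop},
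\begin{align*}
\Psi(\mu')&\ge\Psi(\mu^+)+\ip{\one-\nu}{\mu'-\mu}+\ip{\nu-\one}{\pi+\omega}\\
&\ge\Psi(\mu^+)+\ip{\one-\nu}{\mu'-\mu}-\|\pi\|_1+\|\omega\|_1-\sigma/2 .
\end{align*}
By \eqref{eq:neg}, $0\ge-z^\top M(\mu')z\ge2\|\pi\|_1-\sigma/2-\ip{z^2}{\mu'-\mu}$. Add the two inequalities.
\end{proof}

Minimizing $\Psi$ to moderate accuracy would not balance the nodes with light edges, and our measurements are too noisy for high accuracy. We therefore track
\[
\gap_\tau(\mu)=\sup_{\mu'\in\Dom}\bigl[\Psi(\mu)-\Psi(\mu')-\tau\|\mu'-\mu\|_1\bigr].
\]
Each stage halves this quantity, at the price of a small increase in $\tau$.

\begin{lemma}\label{lem:stage}
For $0\le j\le S$ we have $\gap_{j\eta}(\mu^j)\le2^{-j}\gamma_0$. Moreover $\mu^j$ is within $\ell_1$ distance $2^{-j}\gamma_0/\eta$ of a $(j+1)\eta$-balanced vector.
\end{lemma}

\begin{proof}
The first claim holds for $j=0$ because $\Psi>0$. Assume it for $j-1$, where $1\le j\le S+1$. Write $\mu=\mu^{j-1}$, and define $\tau,\gamma,R$ as in stage $j$. Let $\mu^*$ minimize $\Psi_\tau(\mu')=\Psi(\mu')+\tau\|\mu'-\mu\|_1$. The minimum is attained in the open set $\Dom$, so $\|\nabla\Psi(\mu^*)\|_\infty\le\tau$ and $\mu^*$ is $\tau$-balanced. Also
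\[
\Psi(\mu^*)+\tau\|\mu^*-\mu\|_1\le\Psi(\mu)\le\Psi(\mu^*)+(\tau-\eta)\|\mu^*-\mu\|_1+\gamma ,
\]
so $\|\mu^*-\mu\|_1\le R$. This proves the second claim for $j-1$.

Now let $j\le S$. The vector $\mu^*-\mu$ is the mean of a distribution on the options with $\mathbb E\|\xi\|_1=\|\mu^*-\mu\|_1$. The losses are $O(R)$ by Lemma~\ref{lem:lift}, so the average regret is at most $\eta R/8=\gamma/8$. The measurement errors contribute at most $2R\cdot\eta/16=\gamma/8$. Hence
\[
\frac1T\sum_t\Bigl(\ip{\zeta_t}{\mu_t-\mu^*}+\tau\|\mu_t-\mu\|_1\Bigr)\le\tau\|\mu^*-\mu\|_1+\gamma/4 .
\]
By \eqref{eq:minor}, $\ip{\zeta_t}{\mu_t-\mu^*}\ge\Psi(\mu_t^+)-\Psi(\mu^*)+\|\mu_t^+-\mu_t\|_1-\gamma/8$. The triangle inequality and convexity now give $\Psi_\tau(\mu^j)\le\Psi_\tau(\mu^*)+\gamma/2$. So for every $\mu'\in\Dom$,
\[
\Psi(\mu^j)-\Psi(\mu')\le\tau\|\mu'-\mu\|_1-\tau\|\mu^j-\mu\|_1+\gamma/2\le\tau\|\mu'-\mu^j\|_1+\gamma/2 .
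\]
This is the first claim for $j$. We also get $\Psi(\mu^j)\le\Psi(\mu)+\gamma/2$. Hence $\|\mu^j\|_1\le2\gamma_0$ at all stages, and every input to \Lift{} is polynomially bounded, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hel}]
Each sketch is applied to vectors that are determined by earlier, independent sketches. With $\delta=1/\poly$, a union bound shows that all measurements and final queries are accurate with probability $1-1/N$.

Choose the constant in $S$ large. By Lemma~\ref{lem:stage}, $\mu^S$ is then within any desired $1/\poly$ of an $\epsilon/10$-balanced vector $\mu^*$. Lemma~\ref{lem:bal}(a) gives $M(\mu^S)\succeq I/(8N^3)$. So, if the rounding is fine enough, $X(\mu^S)$ is within $\epsilon/100$ of $X(\mu^*)$ in Frobenius norm, whether it is formed from the rounded seeds or the exact ones. Thus $\mu^S$ is $\epsilon/5$-balanced for the exact seeds, and the final sketch gives each entry of the exact $X(\mu^S)$ within $\epsilon/10$. By Lemma~\ref{lem:bal}(b), the squared estimates form an $\epsilon$-answer.

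There are $ST=O(\epsilon^{-2}\log^4N)$ rounds. Each has $O(\log^2N)$ Newton steps, $O(\log^2N)$ coarse measurements with $O(\log N)$ counters each, and one fine measurement with $O(\eta^{-2}\log N)=O(\epsilon^{-2}\log^3N)$ counters. This gives the stated totals.
\end{proof}

The theorem counts exact linear solves. The matrices are symmetric M-matrices with the sparsity pattern of $G$, a class for which nearly linear time approximate solvers are known \cite{ajss}.

\subsection{Unbounded losses}

When $f(0)=\infty$, a single node can intersect two sets.

\begin{theorem}\label{thm:unb}
If $f(0)=\infty$, every sketching scheme with $\epsilon=1/5$ needs $\Omega(m)$ bits per seed, even on a path with three nodes and unit weights. For the symmetrized KL loss this holds with all seed probabilities at least $m^{-O(1)}$.
\end{theorem}

\begin{proof}
We may assume that $4$ divides $m$. The two ends of the path are seeds, and hold sets $T_1,T_2$ of size $m/4$. Seed $i$ mixes the uniform distribution on $T_i$, with weight $1-\vartheta$, and the uniform distribution on $[m]$, with weight $\vartheta\le1/2$. Let $p$ be the solution at the middle node for any edge weights $w_1,w_2\in[\frac12,\frac32]$. If the sets are disjoint, Lemma~\ref{lem:unique} gives $p_\ell\le4/m$ for all $\ell$.

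Suppose instead that they share exactly one label. Since the cost is finite, $p>0$. So the quantity $w_1\chi(Q_{1\ell}/p_\ell)+w_2\chi(Q_{2\ell}/p_\ell)$ is the same for all $\ell$. For the shared label it is at least $3\chi(1/m)$. For any other label with $p_\ell\ge1/(2m)$, one ratio is at most $2\vartheta$ and the other at most $8$, so it is at most $\frac12\chi(2\vartheta)+\frac32\chi(8)$. As $\chi(0^+)=-\infty$, this is impossible for small $\vartheta$. For KL we have $\chi(t)=t-1+\ln t$, and $\vartheta=m^{-O(1)}$ suffices. So the shared label has $p_\ell>1/2$. For large $m$, a $1/5$-answer therefore decides disjointness.
\end{proof}

The objective of \cite{sb} does not pin the seeds, but charges $\mathrm{KL}(Q_b\|Y_b)$ at each of them. Suppose its optional entropy term is omitted. As the coefficient of its graph term tends to zero, its minimizers converge to the solution of \eqref{eq:mp}. So the $\Omega(m)$ bound also holds for that objective when the coefficient is small enough.

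\subsection{Other bounded losses}

\begin{theorem}\label{thm:bdd}
Let $f$ be a bounded loss that is not a multiple of $(\sqrt t-1)^2$. There are $\epsilon,c>0$, depending only on $f$, such that every sketching scheme needs $\Omega(m^c)$ bits per seed. This holds on graphs with bounded degree, $O(m)$ nodes and weight ratio $m^{O(1)}$.
\end{theorem}

Suppose two distributions are disjoint except for one rare shared label. Their Hellinger midpoint roughly doubles the probability of that label. We show that any other bounded loss has a gadget that multiplies it by more than two, and that this is enough to solve disjointness.

\begin{lemma}\label{lem:gadget}
For such an $f$ there is a weighted graph $H$ with the following properties. It has two terminals $t_1,t_2$, and an inner node $o$ joined to both by edges of weight $1$. When the terminals are seeds with distributions $(1,0)$ and $(0,1)$, the solution is positive at all inner nodes. Let $\lambda^H$ be its multipliers. There is a positive function $b$ on the nodes with $b_{t_1}=b_{t_2}=1$, $b_o>2$ and
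\begin{equation}\label{eq:strict}
\sum_uW_{uv}\,\chi(b_u/b_v)+\lambda^H_v>0\qquad\text{at every inner node }v .
\end{equation}
\end{lemma}

\begin{proof}
Let $g(s)=\chi(s^2)$, and scale $f$ so that $g'(1)=1$. We have $g'(s)=2s^3f''(s^2)$, and the symmetry of $f$ gives $g'(1/s)=g'(s)$. Hence $g''(1)=0$, that is,
\begin{equation}\label{eq:taylor}
g(s)=s-1+o\bigl((s-1)^2\bigr)\qquad(s\to1).
\end{equation}
Let $e(s)=g(s)-(s-1)$. For $s>1$, the same symmetry and integration by parts give
\[
e(1/s)=-\int_1^s\frac{e'(r)}{r^2}\,dr=-\frac{e(s)}{s^2}-2\int_1^s\frac{e(r)}{r^3}\,dr .
\]
If $e\ge0$ everywhere, this forces $e=0$, and then $f(t)=(\sqrt t-1)^2$. So there is $s_0>0$ with $g(s_0)<s_0-1$.

\emph{Angles.} Write a distribution on two labels as $(\cos^2\theta,\sin^2\theta)$, and let $y_0=\cos+\sin$. For $\theta\in(0,\frac\pi2)$, $\theta'\in[0,\frac\pi2]$ and $\rho>0$ define
\begin{align*}
P(\theta,\theta')&=g\Bigl(\frac{\sin\theta'}{\sin\theta}\Bigr)-g\Bigl(\frac{\cos\theta'}{\cos\theta}\Bigr),\\
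\Gamma(\theta,\theta',\rho)&=g(\rho)-\frac{\cos\theta}{y_0(\theta)}\,g\Bigl(\frac{\cos\theta'}{\cos\theta}\Bigr)-\frac{\sin\theta}{y_0(\theta)}\,g\Bigl(\frac{\sin\theta'}{\sin\theta}\Bigr).
\end{align*}
The sign of $P$ is the sign of $\theta'-\theta$. By \eqref{eq:der} and convexity, it suffices to find a graph, angles $\theta_v$ and values $y_v=\sqrt{b_v}$ such that every inner node satisfies
\begin{equation}\label{eq:two}
\sum_uW_{uv}P(\theta_v,\theta_u)=0,\qquad\sum_uW_{uv}\Gamma(\theta_v,\theta_u,y_u/y_v)>0 .
\end{equation}
The first condition says that the angles give the solution, and the second is then \eqref{eq:strict}. Call $\theta$ \emph{good} for a positive function $y$ if there are $0<\theta_1<\theta<\theta_2<\frac\pi2$ with
\begin{equation}\label{eq:good}
\sum_{j=1,2}\frac{\Gamma\bigl(\theta,\theta_j,y(\theta_j)/y(\theta)\bigr)}{|P(\theta,\theta_j)|}>0 .
\end{equation}

\emph{Short steps.} Let $y\in C^2$ and $\theta'=\theta\pm\delta$. By \eqref{eq:taylor}, as $\delta\to0$,
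\[
|P|=\frac{\sin\delta}{\sin\theta\cos\theta}+o(\delta^2),\qquad
\Gamma=\frac{y(\theta')}{y(\theta)}-\frac{y_0(\theta')}{y_0(\theta)}+o(\delta^2).
\]
So the sum in \eqref{eq:good} for $\theta_j=\theta\pm\delta$ equals $\delta\sin\theta\cos\theta\,(y''+y)(\theta)/y(\theta)+o(\delta)$. Thus $\theta$ is good whenever $(y''+y)(\theta)>0$. We also see that for $y=y_0$ each term $\Gamma/|P|$ tends to zero.

\emph{A step that gains.} Take $y=y_0$ and $\sin\theta'=s_0\sin\theta$, and let $\theta\to0$. Then $\cos\theta'/\cos\theta=1+O(\theta^2)$ and $y_0(\theta')/y_0(\theta)=1+(s_0-1)\theta+O(\theta^2)$. Hence
\[
\Gamma=\theta\bigl(s_0-1-g(s_0)\bigr)+O(\theta^2),
\]
which is positive at some $\theta_0$. Pairing $\theta'$ with a short step on the other side shows that $\theta_0$ is good for $y_0$. By continuity there is an open interval $I_0\ni\theta_0$ whose points are good for every $y$ that is uniformly close enough to $y_0$.

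\emph{A function that is good everywhere.} Start with $\min(\sin\theta/\sin\theta_0,\cos\theta/\cos\theta_0)$, and smooth its corner inside $I_0$, keeping it positive there. Add a small positive multiple of $1-2y_0$. The result $\psi$ is negative at $0$ and $\frac\pi2$ and positive at $\frac\pi4$, and $\psi''+\psi>0$ outside $I_0$. Let $y$ be $y_0$ plus a small positive multiple of $\psi$. Then every $\theta\in(0,\frac\pi2)$ is good for $y$, and $y(\frac\pi4)>\sqrt2$. Moreover $y\le\max(\cos,\sin)$ outside some compact interval $I\subset(0,\frac\pi2)$. By compactness there is $\kappa<1$ such that every $\theta\in I$ satisfies \eqref{eq:good}, for some $\theta_1,\theta_2$, even when both values $y(\theta_j)$ are multiplied by $\kappa$.

\emph{The graph.} The terminals have angles $0$ and $\frac\pi2$, and value $1$. Grow a binary tree from the root $o$, which has angle $\frac\pi4$. A node $v$ at depth $j$ has value $y_v=\kappa^jy(\theta_v)$. If $y_v>\max(\cos\theta_v,\sin\theta_v)$, then $\theta_v\in I$, and $v$ gets two new children with the angles $\theta_1,\theta_2$ above. Otherwise its children are $t_1$ and $t_2$. The process ends because $\max(\cos,\sin)\ge1/\sqrt2$.

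At each inner node $v$, the two edges to its children satisfy \eqref{eq:two} by themselves if they have weights $w_j=1/|P|$. For new children this is the choice of $\kappa$. If the children are the terminals and, say, $y_v\le\cos\theta_v$, it follows from
\[
(w_1+w_2)\,g(1/y_v)>w_1\,g(1/\cos\theta_v)+w_2\,g(0).
\]
Add the edges $ot_1$ and $ot_2$ with weight $1$, and assign the other weights from the root down. On reaching $v$, all its edges have weights except those to its children. Give these the weights $Cw_1$ and $Cw_2$. Then increase one of them, by an amount independent of $C$, to make the first sum in \eqref{eq:two} vanish. For large $C$ the second sum is positive. Finally, $b_o=y(\frac\pi4)^2>2$.
\end{proof}

Let $K=b_o$. Build a graph $G_d$ from a complete binary tree of depth $d$. The $2^d$ leaves are seeds, and each is its own output. An internal tree node at height $j$ becomes a copy of $H$ with its weights multiplied by $\vartheta^j$. The terminals of the copy are the outputs of the two children, and its output is its node $o$.

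\begin{lemma}\label{lem:amp}
There are $\epsilon_1\in(0,\frac1{24}]$ and $\vartheta\in(0,1)$, depending only on $f$, with the following property. Let the seeds of $G_d$ be uniform on sets of size $s\le K^d$ that share one label $*$ and are otherwise disjoint. Change the weights by any factors in $[1-\epsilon_1,1+\epsilon_1]$. Then the solution has $Y_{v*}>\epsilon_1$ at some node $v$.
\end{lemma}

\begin{proof}
When we discuss one copy of $H$, we divide all weights by its factor $\vartheta^j$. The edges that leave its output upward then have total weight $O(\vartheta)$. We take $\vartheta$ small enough that this is at most $\epsilon_1$.

\emph{(i) Amplification.} Suppose the terminals of a copy put mass at least $1-2\epsilon_1$ on disjoint label sets $C_1$ and $C_2$. We claim that, if $\epsilon_1$ is small,
\begin{equation}\label{eq:amp}
Y_{o*}\ge K\min(Y_{t_1*},Y_{t_2*}).
\end{equation}

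We first show that the multipliers $\lambda$ at the inner nodes are close to $\lambda^H$. Given numbers $x_v\in[0,2]$, let $\mathcal V(x)$ be the least cost of the edges at the inner nodes when each inner node $v$ holds a nonnegative vector of total mass $x_v$ and all other nodes keep their values in $Y$. Let $\mathcal V_H(x)$ be the same quantity for the two-label instance of Lemma~\ref{lem:gadget}.

If the terminals had disjoint supports, the weights were exact and there were no upward edges, we would have $\mathcal V=\mathcal V_H$. One inequality follows by merging labels, and the other by using nonnegative combinations of the two terminal distributions. By continuity and homogeneity of $F$, for each $\delta>0$ there is $C_\delta$ with
\[
|F(a,c)-F(a',c)|\le\delta(a+a'+c)+C_\delta|a-a'|\qquad(a,a',c\ge0).
\]
So on vectors of mass at most $2$, the divergence $D$ is bounded and uniformly continuous in $\ell_1$, uniformly in $m$. Conditioning the terminals on $C_1$ and $C_2$ moves each by at most $4\epsilon_1$. Therefore $\sup_x|\mathcal V(x)-\mathcal V_H(x)|\to0$ as $\epsilon_1\to0$, at a rate that depends only on $f$ and $H$.

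By \eqref{eq:der}, the only subgradient of the convex function $\mathcal V_H$ at $\one$ is $\lambda^H$, so $\mathcal V_H$ is differentiable there. The vector $\lambda$ is a subgradient of $\mathcal V$ at $\one$. Comparing difference quotients shows that $\lambda\to\lambda^H$, again at a rate that depends only on $f$ and $H$.

Let $\xi=\min(Y_{t_1*},Y_{t_2*})$, which we may assume is positive. Regard the function \eqref{eq:lag} for the label $*$ as a function of the inner values only. It is minimized by $a=(Y_{v*})_v$. The terminal values are at least $\xi$, and $\chi\ge-f(0)$ on the upward edges. So for small $\epsilon_1$, \eqref{eq:der} and \eqref{eq:strict} show that all partial derivatives of $L$ at $\xi b$ are negative. Submodularity and $L(a\vee\xi b)\ge L(a)$ give $L(a\wedge\xi b)\le L(\xi b)$. By convexity this is possible only if $a\wedge\xi b=\xi b$. This proves \eqref{eq:amp}, and fixes $\epsilon_1$.

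\emph{(ii) Leakage.} Suppose, for a contradiction, that $Y_{v*}\le\epsilon_1$ at all nodes. Call a label \emph{foreign} to an output if it occurs in none of the seeds below that output. We show by induction on the height that every output has foreign mass at most $\epsilon_1$. This is clear for seeds.

Consider a copy of $H$. Let $C_i$ be the set of labels, other than $*$, that occur in the seeds below $t_i$. These two sets are disjoint, and $Y_{t_i}(C_i)\ge1-2\epsilon_1$ by induction. One of them, say $C_1$, has $Y_o(C_1)\le\frac12$. Write $t=t_1$ and $C=\{\ell\in C_1:Y_{o\ell}\le\frac34Y_{t\ell}\}$. Then $Y_t(C)\ge1-2\epsilon_1-\frac23\ge\frac14$. Let $\phi_v$ be the mass at $v$ of the labels foreign to $o$. We know $\phi_t\le\epsilon_1$. Suppose that $\phi_o>\epsilon_1$.

At $o$ and at every node below it, remove this foreign mass and redistribute it according to $Y_t$ conditioned on $C$. The seeds do not change, and by \eqref{eq:sub} no edge among these nodes costs more. On the edge $to$, each $\ell\in C$ with $Y_{t\ell}>0$ saves, per unit of weight,
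\[
Y_{t\ell}\bigl[F(1,r)+F(x,x')-F(1+x,r+x')\bigr],\qquad r=\frac{Y_{o\ell}}{Y_{t\ell}},\quad x=\frac{\phi_t}{Y_t(C)},\quad x'=\frac{\phi_o}{Y_t(C)} .
\]
Here $0\le r\le\frac34$, $0\le x\le x'$ and $\epsilon_1\le x'\le4$. On this compact set, $(1,r)$ and $(x,x')$ never lie on a common ray. So the bracket is at least a constant $c_1>0$, and the total saving is at least $c_1/8$. Since $D\le2f(0)$, the cost of the upward edges rises by $O(\vartheta)$. For small $\vartheta$ this contradicts optimality, which completes the induction.

Part (i) now applies to every copy. So the top output has $Y_{o*}\ge K^d/s\ge1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bdd}]
Let $\epsilon=\epsilon_1/3$, $k=2^d$ and $s=\lfloor K^d\rfloor$, with $d$ as large as possible subject to $2ks\le m$. The graph $G_d$ has bounded degree, $O(k)$ nodes and weight ratio $O(\vartheta^{-d})=m^{O(1)}$. Suppose a scheme uses $\Sigma$ bits per seed on it.

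Take a disjointness instance with $2k$ players and universe size $u=k(s-2)$. The set sizes sum to at most $u+2k=ks$, so at least $k$ sets have size at most $s$. Each player announces with one bit whether its set is among them. The first $k$ such players pad their sets to size exactly $s$ with private new labels, which needs at most $2ks$ labels in all. They act as the seeds of $G_d$, with uniform distributions on their sets, and write down their messages.

If the sets are disjoint, Lemma~\ref{lem:unique} shows that all scores are at most $1/s$, whatever the weights. If they share a label, Lemma~\ref{lem:amp} gives a score above $\epsilon_1$. For large $d$, an $\epsilon$-answer tells the two cases apart. Hence $2k+k\Sigma=\Omega(u/k)=\Omega(s)$. This gives $\Sigma=\Omega((K/2)^d)=\Omega(m^c)$, where $c=\log(K/2)/\log(2K)>0$.
\end{proof}

Both lower bounds come from the blackboard model. They therefore remain valid if the seeds may exchange messages over any number of rounds, provided we count all the bits that each seed sends.

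\section{Conclusion}

Among smooth symmetric $f$-divergences, the squared Hellinger distance is the only one, up to scale, for which measure propagation can be sketched. With that loss, a polylogarithmic number of single-label linear solves suffices on any connected graph with polynomially bounded weights, up to a small perturbation of those weights. With any other loss in the class, including the KL loss that prompted the question in \cite{tc}, sketches of the seeds must have size polynomial in the number of labels.

Several questions remain. We do not know whether the Hellinger guarantee can be obtained without perturbing the weights. We have not optimized the logarithmic factors in Theorem~\ref{thm:hel} or the exponent in Theorem~\ref{thm:bdd}, and we have not tested \Alg{} experimentally. Finally, a seed with a single label can be written in $\log m$ bits, so lower bounds for such seeds would need a different model.

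\end{document}
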